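# A Sharp Confidence Threshold for the Cost of Acquiring Information in Linear Bandits over Spherical Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit, exploration is usually identified with departures from the greedy action. Güçlü, Bose and Birge derive $\mathcal O(\sqrt T\log T)$ regret on the sphere from two conditions, one of which allows the squared departures to sum to $\mathcal O(\sqrt T\log T)$. We determine how far this cost can be reduced in every fixed dimension $n\ge2$, for Gaussian noise, a wide shell of parameters and a known horizon. The answer depends sharply on the failure probability $\delta$. If $\delta$ is polynomially small, regret $T^{1/2+o(1)}$ requires cost $T^{1/2-o(1)}$. If $\delta$ is subpolynomially small, the cost can be as low as $T^{-1/2+o(1)}$, and this is optimal once $\delta\le(\log T)^{-2}$. For fixed $\delta$, a number of non-greedy rounds independent of $T$ yields $\mathcal O(\sqrt T)$ regret. Over a range of intermediate budgets, the optimal regret is $\sqrt{T/\delta}$ up to $T^{o(1)}$ factors.

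## 1 Introduction

A learning agent has two sources of information. It can depart from the action that its estimate recommends, and it can learn from the changes in that recommendation over time. Regret analyses usually rely on the first source and charge the agent for using it. We ask how much of this charge is unavoidable in linear bandits over the sphere.

At time $t$, the agent chooses $a_t\in\mathcal A:=\{a\in\mathbb R^n:\|a\|=1\}$ and observes $Y_t=\theta^{\star\top}a_t+\varepsilon_t$. With $a^\star(\theta):=\theta/\|\theta\|$, its regret is
$$
\mathscr R_{\theta^\star}(T):=\sum_{t=1}^T\theta^{\star\top}\big(a^\star(\theta^\star)-a_t\big)=\frac{\|\theta^\star\|}2\sum_{t=1}^T\|a_t-a^\star(\theta^\star)\|^2. \tag{1}
$$
For a fixed $\lambda>0$, the design matrix and the regularized least-squares estimate are
$$
V_t:=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad \widehat\theta_{t+1}:=V_t^{-1}\sum_{s\le t}a_sY_s .
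$$
Güçlü, Bose and Birge [1] bound (1) by an estimation error plus the *cost of acquiring information*,
$$
\mathscr D(T):=\sum_{t\le T:\ \widehat\theta_t\ne0}\|a_t-a^\star(\widehat\theta_t)\|^2 .
$$
We omit rounds with $\widehat\theta_t=0$ because every action is then greedy. Unlike [1, Property 2.4], we count the burn-in period. Otherwise, any policy that explores first and then acts greedily would have no cost.

The Thompson sampling and UCB variants in [1] have regret and cost $\mathcal O(\sqrt T\log T)$ with probability $1-1/T$, burn-in included. That paper asks to what extent its conditions are necessary. For the cost, we obtain the following answer.

| Failure probability | Least cost compatible with regret $T^{1/2+o(1)}$ |
|---|---|
| $\delta=T^{-\beta}$, for any $\beta>0$ | $T^{1/2+o(1)}$ |
| $\delta=T^{-o(1)}$ and $\delta\le(\log T)^{-2}$ | $T^{-1/2+o(1)}$ |

The second row is easiest to understand in the plane. A greedy agent that starts at $e_1$ plays $\pm e_1$ forever. Let it do so for $\sqrt T$ rounds, and then nudge it toward $e_2$. The estimate moves to $\theta^\star$, and the greedy action follows. Soon two distinct actions have each been played $\sqrt T$ times, so the minimum eigenvalue of $V_t$ is of order $\sqrt T$. The agent, however, does not control the distance between these two actions. The first row follows from showing that every policy with a small budget has this weakness.

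Necessity results in [2, 3] show that the expected design matrix must grow at rate $\sqrt T$ in every direction. They do not say whether greedy rounds can supply this growth. The optimism-free analyses in [4, 5] use perturbations of a fixed size in the $V_t$-norm, and their bounds give a cost of order $\sqrt T$ up to logarithms. Sufficient conditions similar to those of [1] appear in dynamic pricing [6]. That greedy least squares can stop learning is classical [7, 8]. Our lower bound is a quantitative form of this phenomenon that withstands arbitrary adaptive perturbations with a bounded total cost.

Up to the weight $\|\widehat\theta_t\|/2$, each term of $\mathscr D(T)$ is the payment that induces a myopic user to play $a_t$. For such payments, [9] proves an $\mathcal O(\sqrt T\log T)$ upper bound and a logarithmic lower bound with finitely many arms, and asks about an $\Omega(\sqrt T)$ lower bound with infinitely many. Horizon-independent payments suffice when users cannot see the history [10], and greedy play can succeed under diverse contexts [11]. Here the greedy action uses the entire history, and the action set is fixed.

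We prove (i) a lower bound on the cost of every policy, which takes effect when $\delta$ falls below roughly $T/R^2$ for a regret target $R$; (ii) that a staged greedy policy has order-optimal regret at fixed confidence, with either boundedly many non-greedy rounds or a vanishing cost; and (iii) that the threshold $T/R^2$ is sharp.

## 2 A Budgeted Framework for Regret Bounds

For a symmetric matrix $A$, let $\lambda_1(A)\le\dots\le\lambda_n(A)$ be its eigenvalues, with orthonormal eigenvectors $v_i(A)$. Write $\|x\|_Q^2:=x^\top Qx$ and $g_t:=a^\star(\widehat\theta_t)$. Policies may be randomized and may depend on $T$ and $\delta$. Their random seed is included in $\mathcal F_0$, so $a_t$ is $\mathcal F_{t-1}$-measurable.

**Assumption 2.1.** The dimension is $n\ge2$. The parameter set is $\Theta=\{\theta:\theta_{\min}\le\|\theta\|\le\theta_{\max}\}$ with $\theta_{\min}>0$. The noise is i.i.d., zero-mean, $M$-sub-Gaussian and not almost surely zero.

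The lower bounds use the following special case. Other Gaussian variances reduce to it by rescaling the rewards.

**Assumption 2.2.** Assumption 2.1 holds with $\mathcal N(0,1)$ noise, $\theta_{\min}\le r_0:=10^{-4}/\sqrt\lambda$ and $\theta_{\max}\ge r_1:=13\sqrt{n/\lambda}$.

Positive constants $c,C$ may change from line to line. They depend only on $n,\lambda,\theta_{\min},\theta_{\max}$ and the noise law. Throughout, $T$ is sufficiently large in terms of the same quantities.

**Property 2.3** ($(R,D,\delta)$-guarantee). For every $\theta^\star\in\Theta$,
$$\mathbb P\{\mathscr R_{\theta^\star}(T)\le R\text{ and }\mathscr D(T)\le D\}\ge1-\delta .$$

**Theorem 2.4.** *Suppose Assumption 2.2 holds, and consider all policies that satisfy Property 2.3.*

1. *If $\delta=T^{-\beta}$ with $\beta>0$, the least cost $D$ compatible with $R=T^{1/2+o(1)}$ is $T^{1/2+o(1)}$.*
2. *If $\delta=T^{-o(1)}$ and $\delta\le(\log T)^{-2}$, it is $T^{-1/2+o(1)}$.*
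3. *If $\delta=T^{-\beta}$ and $D=T^\gamma$ with $0<2\beta<\gamma<(1-3\beta)/2$, the least regret $R$ is $T^{(1+\beta)/2+o(1)}$.*

Section 3 proves the three lower bounds. Sections 4 and 5 prove the upper bounds in parts 2 and 3. We first record a consequence of self-normalized concentration.

**Lemma 2.5.** *Let $U\succ0$ be $\mathcal F_0$-measurable and $0<p\le1/2$. With probability at least $1-p$, at every $t$ with $V_t\succeq U$,*
$$\|\widehat\theta_{t+1}-\theta^\star\|_{V_t}^2\le C\log\frac{\det V_t}{p\det U}.$$

*Proof.* Let $U_t=U+\sum_{s\le t}a_sa_s^\top$ and $\xi_t=\sum_{s\le t}a_s\varepsilon_s$. By [12, Theorem 1], with probability at least $1-p$,
$$\|\xi_t\|^2_{U_t^{-1}}\le M^2\log\frac{\det U_t}{p^2\det U}\quad\text{for all }t.$$
Now use $U_t\preceq2V_t$ and $\|\widehat\theta_{t+1}-\theta^\star\|_{V_t}\le\|\xi_t\|_{V_t^{-1}}+\sqrt\lambda\,\theta_{\max}$. ∎

In particular, there is $\rho$ with $2\log T\le\rho^2\le C\log T$ such that, with probability at least $1-1/T$,
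$$
\|\widehat\theta_t-\theta^\star\|_{V_{t-1}}\le\rho\quad\text{for all }t\le T. \tag{2}
$$
We also use [1, Lemma 2.1] and [12, Lemma 11], in the forms
$$
\|a^\star(w)-a^\star(\theta)\|\le\frac{2\|w-\theta\|}{\|\theta\|},\qquad \sum_{t\le T}\|a_t\|^2_{V_{t-1}^{-1}}\le C\log T. \tag{3}
$$
For the upper bound in part 1, play each vector of an orthonormal basis $\lceil\sqrt T\rceil$ times and then act greedily. The cost is $\mathcal O(\sqrt T)$. By (1), (3) and Lemma 2.5, the regret is $\mathcal O(\sqrt T\log(T/\delta))$ with probability at least $1-\delta$.

## 3 The Inference Dynamics under a Budget

**Theorem 3.1.** *Suppose Assumption 2.2 holds and a policy satisfies Property 2.3 with $\sqrt T\le R\le T/\log^2T$.*

*(a) For each $\epsilon>0$ there is a constant $c_\epsilon>0$ such that*
$$\delta\le c_\epsilon\Big(\frac T{R^2}\Big)^{1+\epsilon}\quad\Longrightarrow\quad D\ge\frac{c\,T^2}{R^3\log^3T}.$$

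*(b) If $\delta\le(\log T)^{-2}$, then $D\ge1/R$.*

At the regret and confidence levels of [1], part (a) gives $D\ge c\sqrt T/\log^6T$. The lower bounds in parts 1 and 2 of Theorem 2.4 follow by substitution. For part 3, a regret $T^r$ with $1/2\le r<(1+\beta)/2$ would force $\gamma\ge2-3r>(1-3\beta)/2$.

We prove the theorem by showing that the minimum eigenvalue can stall near a chosen level $L$.

**Proposition 3.2.** *Under Assumption 2.2, there are constants $C_1,C_2$ with the following property. Let $\log T\le L\le R$, and set*
$$K:=\min\{L,R/L\},\qquad b:=C_1\sqrt{\log(2K)},\qquad N:=\lceil C_2bRL\rceil .$$
*If $N\le T$ and $D\le L^2/(R\log^2T)$, then Property 2.3 implies $\delta\ge cK^{-1}e^{-Cb}$.*

*Proof of Theorem 3.1.* For (a), put $X=R^2/T$ and $L=c'T/(R\sqrt{\log(2X)})$. Then $K\le X\sqrt{\log(2X)}/c'$, so $b^2\le C\log(2X)\log(1/c')$. For a small constant $c'$, we get $\log T\le L\le R$ and $N\le T$. The bound in the proposition exceeds $c_\epsilon X^{-1-\epsilon}$ for a suitable $c_\epsilon$. Hence $D>L^2/(R\log^2T)$, which gives (a). For (b), take $L=\log T$. Then $N\le T$, and the bound in the proposition is at least $(\log T)^{-1-o(1)}$. ∎

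The rest of this section proves the proposition. We take $C_1$ large enough that $b\ge256$, and we choose $C_2$ last. No other constant depends on $C_2$. Note that $b=o(L)$ and
$$
D\log T\le D':=\frac{L^3}N\le\frac L{C_2b}. \tag{4}
$$
We may shrink $\Theta$ to $\{r_0\le\|\theta\|\le r_1\}$. We may also assume that $\mathscr D(T)\le D$ surely, by switching permanently to greedy play just before the budget would be exceeded. This preserves Property 2.3. After time $T$, let the policy act greedily.

As in [13], draw $\theta^\star\sim\mathcal N(0,\lambda^{-1}I)$. Then $\mathbb P\{\theta^\star\in\Theta\}\ge0.99$, and
$$
\mathbb P\{\theta^\star\in\Theta,\ \mathscr R_{\theta^\star}(T)>R\}\le\delta. \tag{5}
$$
To avoid overshoots, we reveal each reward continuously. Let $dZ_s=a_{\lceil s\rceil}^\top\theta^\star ds+dB_s$ for a Brownian motion $B$, and let $Y_t=Z_t-Z_{t-1}$. The policy still uses only the $Y_t$. Let $\mathcal F_s$ be generated by $Z$ and the seed, and set
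$$V_s=\lambda I+\int_0^sa_{\lceil r\rceil}a_{\lceil r\rceil}^\top dr,\qquad m_s=V_s^{-1}\int_0^sa_{\lceil r\rceil}dZ_r .$$
At integer times, $m_t=\widehat\theta_{t+1}$. The conditionally Gaussian filter [14] gives, for bounded stopping times $\tau$,
$$
\theta^\star\mid\mathcal F_\tau\sim\mathcal N(m_\tau,V_\tau^{-1}),\qquad dm_s=V_s^{-1}a_{\lceil s\rceil}\,d\widetilde B_s, \tag{6}
$$
where $\widetilde B$ is an $(\mathcal F_s)$-Brownian motion. For $\mathcal F_\tau$-measurable $u$, the quadratic variation of $u^\top m$ on $[\tau,s]$ is $u^\top(V_\tau^{-1}-V_s^{-1})u$. Therefore
$$
\mathbb P\Big\{\sup_{s\ge\tau}|u^\top(m_s-m_\tau)|>x\|u\|_{V_\tau^{-1}}\ \Big|\ \mathcal F_\tau\Big\}\le2e^{-x^2/2}. \tag{7}
$$
We will use the Dambis–Dubins–Schwarz theorem [15]: on a possibly enlarged space, a continuous martingale is a Brownian motion evaluated at the martingale's quadratic variation.

**Lemma 3.3.** *There is a constant $C_3$ such that, for any stopping time $\tau\le T$, on the event $\{\tau>C_3R\lambda_1(V_\tau)\}$,*
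$$\mathbb P\{\theta^\star\in\Theta,\ \mathscr R_{\theta^\star}(T)\le R\mid\mathcal F_\tau\}\le0.08 .$$

*Proof.* Let $u=a^\star(\theta^\star)$ and $v=v_1(V_\tau)$. If $\theta^\star\in\Theta$ and the regret is at most $R$, then $\sum_{t\le T}\|a_t-u\|^2\le2R/r_0$. Testing $V_\tau$ on a vector orthogonal to $u$ gives $\lambda_1(V_\tau)\le CR$. Integrating $(v^\top u)^2\le2(v^\top a_{\lceil s\rceil})^2+2\|a_{\lceil s\rceil}-u\|^2$ over $[0,\tau]$ then gives $\tau(v^\top\theta^\star)^2\le CR$. For large $C_3$, this forces $\lambda_1(V_\tau)(v^\top\theta^\star)^2\le0.01$. By (6), that has conditional probability at most $0.08$. ∎

Let $\sigma$ be the first integer with $\lambda_1(V_\sigma)\ge L$, so that $\lambda_1(V_s)\le L+1$ for $s\le\sigma$. Call $\sigma$ *vulnerable* if $\sigma\le N/2$, $3r_0\le\|m_\sigma\|\le r_1-2r_0$, and one of the following holds:

- **(V1)** $(v_1(V_\sigma)^\top m_\sigma)^2\le C_4b/L$.
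- **(V2)** Some unit vector $u\perp m_\sigma$ has $u^\top V_\sigma u\le C_4bL$.

In both cases, the greedy action nearly misses a poorly explored direction. The next lemma shows that no policy reliably avoids such a state, even if it tries to pass through level $L$ in one jump.

**Lemma 3.4.** *For a suitable constant $C_4$, if $\delta\le0.1$, then $\sigma$ is vulnerable with probability at least $c/K$.*

*Proof.* At time $s$, let $(\lambda_i,v_i)$ be the eigenpairs of $V_s$, and define
$$
z=|v_1^\top m_s|,\qquad\omega=\lambda_1^{-1/2},\qquad\Gamma=\sum_{i\ge2}\frac{v_iv_i^\top}{\lambda_i},\qquad z_*=\Big(bL\|m_s\|_\Gamma^2+\frac bL\Big)^{1/2} .
$$
Call $s\le\sigma$ *critical* if $\lambda_2\ge bL$ and $z\ge\max\{z_*,\omega\}$. Up to time $\sigma$, these quantities are continuous wherever $\lambda_2>2L$. Hence the critical times form a closed set, which excludes $0$. Let $\tau$ be the minimum of the first critical time, $\sigma$ and $N$.

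From now on, these symbols refer to time $\tau$. Write $V=V_\tau$ and $m=m_\tau$, and choose $v=\pm v_1$ with $v^\top m=z$. Define a target value for this coordinate:
$$\zeta:=\begin{cases}z_*&\text{if $\tau$ is critical and }z=\omega,\\ z&\text{otherwise,}\end{cases}\qquad m^\dagger:=m-(z-\zeta)v .$$
Then $0\le z-\zeta\le\omega$, and $\zeta\ge z_*$ if $\tau$ is critical. No time before $\tau$ is critical, so $\lambda_2>bL$ implies $z\le\max\{z_*,\omega\}$. Also, $\omega<z_*$ if $\tau=\sigma$. Consequently, on $\{\tau<N\}$,
$$
\lambda_2\le bL\quad\text{or}\quad\zeta\le z_* . \tag{8}
$$

• *Step 1. A good event at time $\tau$.* We show that
$$\mathcal G:=\{\tau\le C_3R\lambda_1,\ \ \|m\|\le r_1/4,\ \ \|m^\dagger\|\ge8r_0\}$$
has probability at least $1/2$. By (5) and Lemma 3.3, the first condition holds with probability at least $0.8$. It implies $\tau\le N/4$ for large $C_2$, and hence $\lambda_2\ge L$. The second condition fails with probability at most $0.1$, since $\mathbb E\|m\|^2\le n/\lambda$.

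Suppose $\lambda_2\ge L$ and $\|m^\dagger\|<8r_0$. Given $\mathcal F_\tau$, we have $|v^\top\theta^\star-\zeta|\le r_0$ with probability at least $r_0\sqrt\lambda/10$, because $|z-\zeta|\le\omega\le\lambda^{-1/2}$. Independently, the component of $\theta^\star-m$ orthogonal to $v$ has norm at most $r_0$ with probability at least $1/2$. Together these give $\|\theta^\star\|\le10r_0$. That event has prior probability at most $50\lambda r_0^2$, since $n\ge2$. So the supposition has probability at most $1000r_0\sqrt\lambda=0.1$.

• *Step 2. The estimate ends near its target.* Work on $\mathcal G\cap\{\tau<\sigma\}$, where $\tau$ is critical. Let $\mathcal E$ be the event that, for all $s\ge\tau$,
$$
\zeta/2\le v^\top m_s\le2z,\qquad v^\top m_s\le2\zeta\ \text{ if }\lambda_1(V_s)\ge L, \tag{9}
$$
$$
|v_i^\top(m_s-m)|\le b/\sqrt{n\lambda_i}\quad\text{for all }i\ge2. \tag{10}
$$
We claim that $\mathbb P\{\mathcal E\mid\mathcal F_\tau\}\ge c/K$.

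Write $v^\top m_s=W(\omega^2-v^\top V_s^{-1}v)$, where $W$ is a Brownian motion started at $z$. Since $\zeta^2\ge1/L$, (9) holds if $W$ stays in $[\zeta/2,2z]$ on $[0,\omega^2]$ and is at most $2\zeta$ on $[(\omega^2-\zeta^2)_+,\omega^2]$. If $\zeta\ge2z/3$, it suffices that $W$ stay within $z/3$ of its start. This has probability at least $c$, since $z\ge\omega$.

Otherwise $z=\omega$. Kill $W$ on leaving $(\zeta/2,\zeta/2+w)$, where $w=3\omega/2$. In coordinates measured from the left endpoint, its transition density is
$$\frac2w\sum_{j\ge1}e^{-j^2\pi^2t/(2w^2)}\sin\frac{j\pi x}w\sin\frac{j\pi y}w .$$
At $t=\omega^2-\zeta^2\in[w^2/5,w^2]$, the sum is at least half its first term, because $|\sin j\phi|\le j|\sin\phi|$. Thus $W$ survives and lies in $[\zeta,3\zeta/2]$ at this time with probability at least $c\zeta^2/\omega^2$. During the remaining time $\zeta^2$, it moves by at most $\zeta/2$ with probability at least $c$. In both cases, (9) has probability at least $c\min\{1,\zeta^2\lambda_1\}$.

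We have $\zeta^2\lambda_1\ge\lambda/L$. If $\zeta\ge4r_0$, then also $\zeta^2\lambda_1\ge c$. If $\zeta<4r_0$, then $\|m-zv\|\ge4r_0$, so on $\mathcal G$,
$$\zeta^2\lambda_1\ge L\lambda_1\|m\|_\Gamma^2\ge\frac{16r_0^2L\lambda_1}{\lambda+\tau}\ge\frac{cL}R .$$
Hence (9) has probability at least $c/K$. By (7), (10) fails with probability at most $2ne^{-b^2/(2n)}$, which is at most half of $c/K$ for large $C_1$. This proves the claim.

On $\mathcal E$, the component of $m_s$ orthogonal to $v$ moves by at most $\sqrt{b/L}\le r_0$. For all $s\ge\tau$, (9) and (10) therefore give
$$
3r_0\le\|m_s\|\le r_1-2r_0,\qquad\|m_s-m\|_\Gamma\le1/L, \tag{11}
$$
$$
\sqrt L\,\|m_s\|_\Gamma\le2z_*/\sqrt b\le\zeta/8. \tag{12}
$$

• *Step 3. Level $L$ is reached before the other directions change much.* Work on $\mathcal E$. Let $x=\alpha v+w$, with $w\perp v$, be a unit vector with $x^\top Vx\le2L$. Then $\|w\|_V^2\le2L$ and $|\alpha|\ge0.9$. Since $|w^\top m_s|\le\|w\|_V\|m_s\|_\Gamma$, (9) and (12) give $|x^\top m_s|\ge\zeta/4$.

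Any $S$ full rounds after $\tau$ thus add at least $S\zeta^2/(32r_1^2)-D$ to the design in direction $x$. It follows that $\sigma-\tau\le CL/\zeta^2\le CL^2$, and so $\sigma\le N/2$ for large $C_2$. For every $w\perp v$, (11) and (12) now yield
$$
\|w\|^2_{V_\sigma}\le\|w\|_V^2+(1+2D)\|w\|^2+2\sum_{t=\lceil\tau\rceil+1}^\sigma(w^\top g_t)^2\le C\|w\|_V^2 . \tag{13}
$$

• *Step 4. Verifying (V1) or (V2).* Write $v':=v_1(V_\sigma)=\alpha v+w'$ with $w'\perp v$. On $\mathcal E$, we have (11) at $s=\sigma$, (13), and
$$|\alpha|\ge0.9,\qquad\|w'\|_V^2\le2L,\qquad|v^\top m_\sigma|\le2\zeta .$$
The same facts hold on $\mathcal G\cap\{\tau=\sigma\}$, where $v'=\pm v$ and $\zeta=z$. We treat both events using (8).

If $\lambda_2\le bL$, then $v'$ and $v_2$ have squared $V_\sigma$-norms at most $CbL$, and $|v'^\top v_2|\le1/2$. Their span contains a unit vector orthogonal to $m_\sigma$, which gives (V2).

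If $\zeta\le z_*$, put $z'=v'^\top m_\sigma$. Then $|z'|\le2z_*+\sqrt{2L}\|m_\sigma\|_\Gamma$, and (11) gives
$$z'^2\le C\max\{b/L,\ bL\|m_\sigma\|_\Gamma^2\}.$$
If the first term is the larger, (V1) holds. Otherwise, let $u=v'-z'\Gamma m_\sigma/\|m_\sigma\|_\Gamma^2$. This vector is orthogonal to $m_\sigma$ and has norm at least $0.9$. By (13), $\|u\|^2_{V_\sigma}\le2(L+1)+Cz'^2/\|m_\sigma\|_\Gamma^2\le CbL$, so (V2) holds. ∎

Under greedy play, the noise in the least-explored coordinate of the estimate is proportional to that coordinate. Zero is therefore absorbing. We next show that the budget is too small to escape from it.

**Lemma 3.5.** *There is a constant $C_5$ such that, if $\sigma$ is vulnerable,*
$$\mathbb P\{\lambda_1(V_N)\le C_5bL,\ \|m_N-m_\sigma\|\le r_0\mid\mathcal F_\sigma\}\ge ce^{-Cb}.$$

*Proof.* All probabilities are conditional on $\mathcal F_\sigma$. For integers $t\ge\sigma$, define the design formed from the greedy recommendations,
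$$G_t=V_\sigma+\sum_{\sigma<i\le t}g_ig_i^\top,\qquad\ell_t=\lambda_1(G_t)\ge L,\qquad w_t=v_1(G_t),\qquad z_t=|w_t^\top m_t| .$$
For $t>\sigma$, the vector $w_t$ is $\mathcal F_{t-1}$-measurable. Choose its sign so that $y_t:=w_t^\top m_{t-1}\ge0$. The variational formula for $\lambda_1$ gives
$$
(w_t^\top g_t)^2\le\ell_t-\ell_{t-1}\le(w_{t-1}^\top g_t)^2,\qquad\text{and hence}\qquad y_t\le z_{t-1}. \tag{14}
$$

• *Step 1. The weak coordinate has nearly multiplicative noise.* For $s\in(t-1,t]$, the Sherman–Morrison formula gives $V_s^{-1}a_t=\gamma_sV_t^{-1}a_t$ with $\gamma_s\in[1,2]$. By (6),
$$X_s:=w_t^\top m_s=y_t+\kappa_t\xi_s,\qquad\kappa_t:=w_t^\top V_t^{-1}a_t,\qquad\xi_s:=\int_{t-1}^s\gamma_r\,d\widetilde B_r .$$
Let $\nu_i=a_i-g_i$. Since $V_t-G_t=\sum_{\sigma<i\le t}(\nu_ia_i^\top+g_i\nu_i^\top)$, Cauchy–Schwarz gives
$$|w_t^\top(V_t-G_t)x|\le\sqrt D\,\|x\|_{V_t}+\sqrt{D\ell_t}\,\|x\|.$$
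Apply this with $x=V_t^{-1}a_t$ in the identity $\ell_t\kappa_t=w_t^\top a_t-w_t^\top(V_t-G_t)V_t^{-1}a_t$. Using $V_t\succeq LI$, we obtain
$$
\kappa_t=\frac{y_t}{\ell_t\|m_{t-1}\|}+\epsilon_t,\qquad|\epsilon_t|\le\frac{\|\nu_t\|+2\sqrt D\|a_t\|_{V_t^{-1}}}L,\qquad\sum_{\sigma<t\le N}\epsilon_t^2\le\frac{CD'}{L^2}. \tag{15}
$$
The last bound uses (3) and (4).

Let $\mathcal H$ be the event that $\|m_s-m_\sigma\|\le r_0$ and $|\xi_s|\le r_0L/2$ for all $s\in(\sigma,N]$. By (7) and the analogous bound for $\xi$,
$$\mathbb P\{\mathcal H^c\}\le Ce^{-cL}+2Te^{-cL^2}\le Ce^{-cL}.$$
On $\mathcal H$, we have $r_0\le\|m_s\|\le r_1$.

• *Step 2. A starting round.* Let $t_0$ be the first round in $(\sigma,N]$ with
$$\ell_{t_0}\le C_6bL\quad\text{and}\quad\ell_{t_0}y_{t_0}^2\le C_6b .$$
Then $t_0-1$ is a stopping time. For a suitable $C_6$, such a round exists with probability at least $1/2$. Under (V1), round $\sigma+1$ works, by (14).

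Under (V2), let $S=\lceil bL^2\rceil\le N/2$. The sum of $(u^\top m_{t-1})^2$ over the next $S$ rounds has mean at most $S/L\le2bL$. With probability at least $1/2$, this sum is at most $8bL$ and $\mathcal H$ holds. In that case, $\ell_{\sigma+S}\le u^\top G_{\sigma+S}u\le CbL$. By (14), $\sum y_t^2\le CbL$ over these rounds, so one of them has $y_t^2\le C/L$.

• *Step 3. The push away from zero is small.* Let $h=L^{3/2}/N\le L^{-1/2}$, so that $Nh^2=D'$. Define $f(x)=|x|$ for $|x|\ge h$ and $f(x)=(x^2+h^2)/(2h)$ otherwise. Starting at time $t_0-1$, let $Q_s$ be the continuous quadratic variation that $X$ accumulates while $|X|\le h$. Put $d_t=f(z_{t-1})-f(y_t)$, which is nonnegative by (14). Applying the Itô–Tanaka formula [15] within each round gives
$$
0\le f(X_s)=f(y_{t_0})+\mathcal M_s+\frac{Q_s}{2h}-\sum_{t_0<t\le\lceil s\rceil}d_t, \tag{16}
$$
where $\mathcal M$ is a continuous martingale started at zero. Since $|f'|=1$ outside $[-h,h]$, we have $\sum_{t=t_0}^N\kappa_t^2\le\langle\mathcal M\rangle_N+Q_N$.

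Suppose $\mathcal H$ holds and $|X_s|\le h$ at some time in round $t$. By (15),
$$y_t\le h+|\kappa_t|r_0L/2\le h+y_t/2+r_0L|\epsilon_t|/2 ,$$
and so $|\kappa_t|\le2h/(r_0L)+2|\epsilon_t|$. Summing over such rounds gives $Q_N\le CD'/L^2$, and thus $Q_N/h\le CL^{-1/2}$. On $\mathcal H$, (16) therefore implies, for all $s\le N$,
$$
\mathcal M_s\ge\sum_{t_0<t\le\lceil s\rceil}d_t-x_0,\qquad x_0:=y_{t_0}+CL^{-1/2}\le1 . \tag{17}
$$

• *Step 4. Absorption.* Write $\mathcal M_s=W(\langle\mathcal M\rangle_s)$, where the Brownian motion $W$ is independent of $\mathcal F_{t_0-1}$. For $q\le1/L$ to be chosen, consider the event
$$\mathcal H\cap\Big\{W(q)<-x_0,\ \ \max_{[0,q]}W\le1\Big\}.$$
On this event, (17) forces $\langle\mathcal M\rangle_N<q$ and $\sum d_t\le2$. We also have $z_{t-1}\le y_t+h+d_t$ and $y_t/\ell_t\le r_1(|\kappa_t|+|\epsilon_t|)$. Hence (14) and (15) give
$$
\frac1{\ell_{t_0}}-\frac1{\ell_N}\le\sum_{t_0<t\le N}\frac{2z_{t-1}^2}{r_0^2\ell_t^2}\le C_7\Big(q+\frac{D'+1}{L^2}\Big),
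$$
with $C_7\ge1$ independent of $q$. Choose $q=1/(4C_7\ell_{t_0})$. By (4) and $b=o(L)$, we have $(D'+1)/L^2\le q$ for large $C_2$. Then $\ell_N\le2\ell_{t_0}$, and
$$\lambda_1(V_N)\le w_N^\top V_Nw_N\le2\ell_N+2D\le C_5bL .$$
Finally, $x_0^2/q\le Cb$ by the definition of $t_0$. The event therefore has probability at least $ce^{-Cb}-Ce^{-cL}$, and the second term is negligible. ∎

*Proof of Proposition 3.2.* We may assume $\delta\le0.1$. By Lemmas 3.4 and 3.5, with probability at least $cK^{-1}e^{-Cb}$,
$$L\le\lambda_1(V_N)\le C_5bL,\qquad2r_0\le\|m_N\|\le r_1-r_0 .$$
On this event, (6) gives $\mathbb P\{\theta^\star\in\Theta\mid\mathcal F_N\}\ge0.9$. For $C_2>C_3C_5$, Lemma 3.3 applies at time $N$. The event in (5) thus has conditional probability at least $0.8$, which proves the bound on $\delta$. ∎

## 4 Analysis of Staged Greedy Play

We now build a policy that opens one direction at a time and lets the greedy action collect the information. Draw a uniformly random orthonormal basis $e_1,\dots,e_n$, and set $a^\star(0)=e_1$. Let $P_k$ be the projection onto $E_k:=\operatorname{span}(e_1,\dots,e_k)$, and let $\theta_j:=e_j^\top\theta^\star$. Since $\mathbb P\{|\theta_j|\le x\}\le Cx$, we can fix $\Delta=c\delta\le\min\{1,\theta_{\max}\}$ such that
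$$
\min_j|\theta_j|\ge\Delta \tag{18}
$$
with probability at least $1-\delta/4$. Put $\eta=\Delta/(4\sqrt n)$. Let $\mu_{k,t}$ be the minimum of $x^\top V_tx$ over unit vectors $x\in E_k$. The symbols $N,L,h$ now denote tuning parameters.

> **Algorithm 1: Staged greedy play.** Data: $N$, $L$, $h\in(0,1]$.
>
> 1. Stage $k=1,\dots,n$ consists of the rounds $(k-1)N<t\le kN$.
> 2. In stage $k\ge2$, if $\mu_{k,t-1}<L$ and $|e_k^\top g_t|<h$, play a unit vector $a_t\in E_k$ closest to $g_t$ subject to $|e_k^\top a_t|=h$.
> 3. In every other round, including all $t>nN$, play $g_t$.

By induction, all actions and estimates lie in $E_k$ through stage $k$.

The following lemma explains where the information comes from. Say that a round has *type $j$* if the policy plays $a^\star(w_t)$ for an estimate $w_t$ with $\|w_t-P_j\theta^\star\|\le\eta$. Here $w_t=\widehat\theta_t$, and in Section 5 it is a projection of $\widehat\theta_t$. Under (18), the types are disjoint.

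**Lemma 4.1.** *Assume (18), and let $A>0$. Suppose that by time $t$ the policy has played $\pm e_1$ at least $A$ times. Suppose also that, for each $2\le j\le k$, it has played at least $A/\theta_j^2$ rounds of each of the types $j-1$ and $j$. Then $\mu_{k,t}\ge c_0A$, where $c_0=1/(2+64\theta_{\max}^2)$.*

*Proof.* Fix a unit vector $x=\sum_{j\le k}x_je_j$, and let $p_j=x^\top P_j\theta^\star$. Let $N_j$ be the number of type-$j$ rounds, capped at $A/\Delta^2$. Since $\theta_jx_j=p_j-p_{j-1}$,
$$A\sum_{j\ge2}x_j^2\le4\sum_{j\le k}N_jp_j^2 .$$
Each type-$j$ round $s$ has $p_j^2\le8\theta_{\max}^2(x^\top a_s)^2+2\eta^2$. Averaging over these rounds bounds the right side by $32\theta_{\max}^2x^\top V_tx+A/2$. Adding $Ax_1^2\le x^\top V_tx$ completes the proof. ∎

For $T^{-1/13}\le\delta\le1/2$, set
$$\iota=\log(1/\delta),\qquad N=\lceil\delta^{-1}\sqrt{T\iota}\rceil,\qquad L=\lceil C_8\delta^{-2}\iota\rceil,\qquad H=c_0N\Delta^2/2 ,$$
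where $C_8$ is a large constant. Then $L=o(H)$, $H\le N$ and $nN\le T$. We next show that very small nudges suffice to open a direction.

**Lemma 4.2.** *Let $h=(\log T/\delta)^6/\sqrt T$ and $k\ge2$, and condition on a history with $\mu_{k-1,(k-1)N}\ge H$. The probability that (2) holds but $\mu_{k,t}$ does not reach $L$ within the first $N/2$ rounds of stage $k$ is at most $\delta/(8n)$.*

*Proof.* Let $x_t=e_k^\top\widehat\theta_t$, $y_t=e_k^\top a_t$ and $Z_t=\sum_{s\le t}|y_s|$. Call round $t$ of stage $k$ *active* if it and all earlier rounds of the stage satisfy
$$\mu_{k,t-1}<L,\qquad\|\widehat\theta_t-\theta^\star\|_{V_{t-1}}\le\rho,\qquad Z_{t-1}\le hH/4 .$$
Being active is determined by $\mathcal F_{t-1}$. In an active round, $|y_t|\ge h$ and $|x_t|\le B|y_t|$, where $B=\theta_{\max}+\rho/\sqrt\lambda$. Also $Z_t\le hH/2$, because $hH\ge4$.

The coordinate $x_t$ is zero at the start of the stage. The least-squares recursion reads
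$$x_{t+1}=x_t+\kappa_t(\varepsilon_t+d_t),\qquad\kappa_t=e_k^\top V_t^{-1}a_t,\qquad d_t=a_t^\top(\theta^\star-\widehat\theta_t).$$
Let $A\succeq HI$ be the block of $V_t$ on $E_{k-1}$, and let $w=P_{k-1}V_te_k$. Block inversion gives
$$\kappa_t=(e_k^\top V_t^{-1}e_k)\,(e_k-A^{-1}w)^\top a_t .$$
In an active round, $\|A^{-1}w\|\le Z_t/H\le h/2$. Taking the trace of $V_t^{-1}$ on $E_k$ gives $e_k^\top V_t^{-1}e_k\ge1/(L+1)-n/H\ge1/(2L)$. Thus $|\kappa_t|\ge|y_t|/(4L)$.

Define a convex function by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(x)=\frac{\mathbb 1\{|x|\le B+1\}}{h+|x|}.$$
It is $C\log T$-Lipschitz. Fix $c_1\in(0,1]$ with $\mathbb P\{|\varepsilon_t|\ge c_1\}>0$. Within distance $c_1|y_t|/(4L)$ of $x_t$, we have $\varphi''\ge1/((B+2)|y_t|)$. The first-order Taylor remainder is nonnegative and the noise is centered, so in an active round,
$$
\mathbb E[\varphi(x_{t+1})\mid\mathcal F_{t-1}]\ge\varphi(x_t)+\frac{c|y_t|}{BL^2}-C|\kappa_td_t|\log T . \tag{19}
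$$
By Sherman–Morrison, $\kappa_t^2\le e_k^\top(V_{t-1}^{-1}-V_t^{-1})e_k$, so $\sum\kappa_t^2\le1/\lambda$. Over active rounds, (3) gives $\sum d_t^2\le C\log^2T$. Hence $\sum|\kappa_td_t|\le C\log T$, and $\mathbb E|x|\le C\log T$ for the value of $x$ after the last active round.

Let $Z$ be the sum of $|y_t|$ over active rounds. Summing (19) gives $\mathbb EZ\le CL^2\log^{5/2}T$. By Markov's inequality,
$$\mathbb P\{Z>hH/4\}\le C\delta/\log^2T\le\delta/(8n).$$
If $Z\le hH/4$, at most $H/4\le N/4$ rounds are active. If (2) also holds, the first inactive round must have $\mu_{k,t-1}\ge L$. ∎

**Theorem 4.3.** *Suppose Assumption 2.1 holds and $T^{-1/13}\le\delta\le1/2$. For every $\theta^\star\in\Theta$, Algorithm 1 satisfies*
$$\mathbb P\big\{\mathscr R_{\theta^\star}(T)\le C\delta^{-1}\sqrt{T\log(1/\delta)}\big\}\ge1-\delta$$
*under either of the following choices.*

*(a) With $h=1$, it surely has at most $C\delta^{-2}\log(1/\delta)$ non-greedy rounds.*

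*(b) With $h=(\log T/\delta)^6/\sqrt T$, it surely has $\mathscr D(T)\le(\log T/\delta)^{13}/\sqrt T$.*

*Proof.* If $h=1$, stage $k$ plays $\pm e_k$ until $\mu_{k,t}\ge L$. By induction on $k$, this takes at most $L$ rounds, which gives the count in (a). In (b), each nudge has length at most $2h$, so $\mathscr D(T)\le4nNh^2$. This gives the stated cost. It remains to bound the regret.

• *Step 1. Information after the stages.* Assume (2) and (18). For each $k$, apply Lemma 2.5 with $U=HP_{k-1}+\lambda(I-P_{k-1})$ and $p=\delta/(4n)$. We show by induction that $\mu_{k,kN}\ge H$.

The induction hypothesis gives $V_t\succeq U$ from the start of stage $k$. During that stage, $\det V_t\le\mu_{k,t}(\lambda+nN)^{k-1}\lambda^{n-k}$. Therefore
$$\|\widehat\theta_{t+1}-P_k\theta^\star\|^2\le\frac{C\big(\iota+\log(\mu_{k,t}/\lambda)\big)}{\mu_{k,t}} .$$
For large $C_8$, this is at most $\eta^2$ whenever $\mu_{k,t}\ge L$. That level is reached within $N/2$ rounds. This is certain if $k=1$ or $h=1$, and otherwise holds outside the event of Lemma 4.2. Stage $k$ thus contains at least $N/2$ rounds of type $k$. Lemma 4.1 with $A=N\Delta^2/2$ completes the induction. In particular, $V_{nN}\succeq HI$.

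• *Step 2. Regret after the stages.* Let $u=a^\star(\theta^\star)$ and $F_t=\sum_{s\le t}\|a_s-u\|^2$. We show that $F_t\le F:=C_9N$ for all $t\le T$, where $C_9\ge4n$ is a large constant. This is clear for $t\le nN$. If $t\ge nN$ and $F_t\le F$, then comparing each $a_s$ with $u$ and using $V_t\succeq HI$ gives
$$\frac H{8F}(FI+t\,uu^\top)\preceq V_t\preceq3(FI+t\,uu^\top).$$
For each $i\ge1$, apply Lemma 2.5 with $U=\frac H{8F}(FI+2^{-i}Tuu^\top)$ and $p=2^{-i}\delta/8$. For such $t\in(2^{-i}T,2^{1-i}T]$, we obtain
$$\|\widehat\theta_{t+1}-\theta^\star\|^2\le C(i+\iota+\log C_9)/H .$$
Summing and using (3) and $T\iota/H\le CN$ gives $F_{t+1}\le C(1+\log C_9)N$. This is at most $F$ for large $C_9$, which closes the induction. By (1), the regret is at most $CN$.

The excluded events have total probability at most $\delta/4+\delta/4+\delta/8+\delta/8+1/T\le\delta$. ∎

Part (b) gives the upper bound in part 2 of Theorem 2.4. At fixed confidence, the minimum eigenvalue still reaches the $\sqrt T$ scale identified in [1], although the total cost tends to zero.

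## 5 What Happens at the Threshold?

Theorem 3.1 forces regret of roughly $\sqrt{T/\delta}$ when the budget is small. Algorithm 1 gives roughly $\sqrt T/\delta$, because it may open a direction in which $\theta^\star$ is small. We close the gap by postponing such directions.

**Theorem 5.1.** *Suppose Assumption 2.1 holds with $\mathcal N(0,1)$ noise, and $T^{-1/3}\le\delta\le1/2$. Algorithm 2 below satisfies Property 2.3 with*
$$R=C\sqrt{T/\delta}\,\log^3T,\qquad D=C\delta^{-2}\log^3T .$$

This gives the upper bound in part 3 of Theorem 2.4. Keep the random basis, $\Delta$ and $\eta$ from Section 4. Set $J=\lceil\rho^2/\eta^2\rceil$ and $N=\lceil\sqrt{T/\delta}\rceil$.

Each coordinate is either *open* or *closed*, and $P$ denotes the projection onto the open ones. A *step of size* $d\in(0,1]$ on a closed coordinate $j$ plays the two actions
$$\sqrt{d/2}\;e_j\pm\sqrt{1-d/2}\;e_1 .$$
It adds $d\,e_je_j^\top+(2-d)e_1e_1^\top$ to the design. It also adds a conditionally $\mathcal N(\theta_jd,d)$ increment to $S_j:=e_j^\top\sum_sa_sY_s$. Let $u_j$ be the total size of the steps taken on $j$. While $j$ is closed and no step is in progress, $e_j$ is an eigenvector of the design with eigenvalue $\lambda+u_j$. The corresponding coordinate of the estimate is $S_j/(\lambda+u_j)$.

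> **Algorithm 2: Staged greedy play with probes.**
>
> 1. Play greedily for $J+N$ rounds. These actions are $\pm e_1$. Open coordinate 1, and leave the others closed.
> 2. While some coordinate is closed, choose a closed $j$ with the least $u_j$, set $u=u_j$, and probe it:
>    - *Wait.* Play $a^\star(P\widehat\theta_t)$ for $\lceil N(1+u)\rceil$ rounds.
>    - *Advance.* Take $\lceil1+u\rceil$ steps of size 1 on $j$.
>    - *Search.* While $|S_j|>1/T$ and $u_j<J$, take a step of size $\min\{1,S_j^2/(36\log T)\}$ on $j$.
>    - If $u_j\ge J$, open $j$.
> 3. Play greedily for the remaining rounds.

The algorithm stops at time $T$, wherever it is. Each probe at least doubles $1+u_j$, so there are at most $C\log T$ probes.

*Proof of Theorem 5.1.* The steps on coordinate $j$ depend only on the path of $S_j$. We can therefore realize this path as $S_j(u)=\theta_ju+W_j(u)$, sampled at the values of $u_j$, where $W_j$ is a Brownian motion independent of the basis. We may analyze all steps on $j$ without truncation at $T$. Their sizes are at least $1/(36T^2\log T)$ and total at most $2J+2$, so there are at most $T^3$ of them.

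• *Step 1. A good event.* Let $u_j^0$ be the last zero of $S_j$. By time inversion, $1/u_j^0$ has the law of the Brownian hitting time of $|\theta_j|$. Hence $\theta_j^2u_j^0$ has the $\chi_1^2$ law and is independent of $\theta_j$. It follows that
$$\mathbb P\{\theta_j^2\max\{1,u_j^0\}\le x\}\le Cx .$$
The two small-ball probabilities, each of order $\sqrt x$, multiply here. This is the gain over Algorithm 1.

For a small constant $c_2$, the following all hold with probability at least $1-\delta/2-C/T$:

- The bounds (2) and (18) hold.
- For every $j\ge2$, $\theta_j^2\max\{1,u_j^0\}\ge c_2\delta$ and $\theta_j^2u_j^0\le2\log T$. In particular, $u_j^0\le J$.
- During each step of size $d$, the path $S_j$ moves by at most $3\sqrt{d\log T}$.

The last item follows from the Brownian maximal inequality and a union bound. It implies that, within a search step, $S_j$ moves by at most half its initial absolute value. Thus $|S_j|\ge1/(2T)$ throughout every search step.

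• *Step 2. The cost.* Let $I_j=\int S_j(u)^{-2}du$, where this and the following integrals run over search steps and are restricted to $|S_j|\ge1/(2T)$. On the good event, each search decreases $\log|S_j|$ by at most $C\log T$. Itô's formula gives
$$-C\log^2T\le\int\frac{dW_j}{S_j}+\int\frac{\theta_j\,du}{S_j}-\frac{I_j}2 .$$
By the exponential martingale inequality, the first integral is at most $I_j/8+4\log T$ with probability at least $1-1/T$. We add these bounds to the good event. The second integral is at most $I_j/8+CJ$. Hence $I_j\le C(J+\log^2T)$.

Each search step of size less than 1 contributes at least $c/\log T$ to $I_j$. There are at most $2J+2$ steps of size 1 on each coordinate. The total number of steps is therefore at most $C\delta^{-2}\log^3T$, and so are their cost and regret.

During a wait or the final phase, the design is block diagonal with respect to $P$, and its open block dominates $JI$. By (2), $\|P\widehat\theta_t-P\theta^\star\|\le\eta$, so $\|P\widehat\theta_t\|\ge\Delta/2$. Every closed coordinate has $|S_j|\le1/T$. By (3), a waiting round costs at most $C/(T\Delta)^2$, and all waits together cost at most $C$.

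• *Step 3. The regret.* The first phase has regret at most $C(J+N)$. By (1) and (3), a waiting or final round has regret at most
$$
C\sum_{j\text{ closed}}\theta_j^2+C\|P\widehat\theta_t-P\theta^\star\|^2 . \tag{20}
$$
For closed $j$, (2) and $|S_j|\le1/T$ imply $(1+u_j)\theta_j^2\le C\log T$. Each wait uses the least closed $u_j$. The first term of (20) thus contributes at most $CN\log T$ per wait, and $CN\log^2T$ in total.

Suppose $j$ opens in a probe that begins with $u_j=u$. Then $S_j$ has no zero in $(2u+2,J]$, so $u_j^0\le2u+2$. The wait in this probe has length at least
$$\tfrac12N\max\{1,u_j^0\}\ge A/\theta_j^2,\qquad A:=c_2\delta N/2\le N .$$
Every later wait is at least as long, because the least closed $u_j$ never decreases.

Relabel the coordinates in the order in which they open. A waiting or final round with $k$ open coordinates then has type $k$. After $s\ge1$ such rounds, Lemma 4.1 applies with $\min\{A,s\Delta^2\}$ in place of $A$. By (2), the second term of (20) in the next such round is at most $C\log T/\min\{A,s\Delta^2\}$. Its sum over all rounds is at most
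$$C\Big(\frac{T\log T}A+\frac{\log^2T}{\Delta^2}\Big).$$
Finally, $T/A\le C\sqrt{T/\delta}$ and $\delta^{-2}\le\sqrt{T/\delta}$. Adding the contributions proves the regret bound. The total failure probability is at most $\delta/2+C/T\le\delta$. ∎

## 6 Conclusions

At confidence $1-1/T$, the policies of [1] pay the optimal cost of acquiring information up to logarithmic factors. This optimality depends on the confidence level. When the failure probability is only subpolynomially small, the optimal cost falls from $T^{1/2+o(1)}$ to $T^{-1/2+o(1)}$, and the greedy action collects nearly all the information. The price is a polynomial dependence of regret on $1/\delta$, with exponent exactly $1/2$ in the range of Theorem 2.4.

Several questions remain open. We have not optimized the logarithmic factors or the dependence on dimension, and we have not determined the optimal regret for every pair $(D,\delta)$. Our constructions use the horizon. The lower bounds use Gaussian noise and a wide shell of parameters, so they do not cover a known value of $\|\theta^\star\|$.
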